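# EXACT CONVERGENCE RATES OF THE PROXIMAL GRADIENT METHOD WITH VARIABLE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal gradient method minimizes the sum of an $L$-smooth convex function and a closed convex function. Its exact worst-case error is known for variable step sizes up to $3/(2L)$, although it converges for step sizes up to $2/L$. In this paper we treat arbitrary step sizes bounded by any $\lambda_{\max}<2/L$. We show that the worst-case error of every such sequence is exactly $\|x_0-x^*\|^2/(4\sum_k\lambda_k)$ once the sum of the step sizes passes an explicit threshold, and that this threshold is optimal to within one iteration. The same proof gives the exact linear rate for a $\mu$-strongly convex smooth component when $\lambda_{\max}<2/(L+\mu)$. The results are then applied to an adaptive step size rule.

*2020 Mathematics Subject Classification.* Primary: 90C25. Secondary: 65K05, 90C60.

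*Key words and phrases.* proximal gradient method, variable step size, exact worst-case rate, Moreau envelope.

## 1. INTRODUCTION

Regularized and constrained estimation problems are commonly written as

$$\min_{x\in\mathbb R^d}\ F(x)\equiv f(x)+g(x),\tag{1.1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex, $0\le\mu<L$, and $g$ is proper, closed and convex. The value $\mu=0$ means that $f$ is merely convex. The basic method for (1.1) is the proximal gradient method. Its step sizes $\lambda_k$ are often chosen during the run, so one wants guarantees that hold for every sequence in a given range.

Nikolovski and Stojkovska [7] proved such guarantees for $\lambda_k\in[\lambda_{\min},\lambda_{\max}]\subset(0,2/L)$: a rate $\mathcal O(1/k)$ for $\mu=0$ and a linear rate for $\mu>0$. Their constants are not sharp, and sharp constants are known only in narrower settings. For $g=0$ and a constant step size, Kim [6] proved the exact rates conjectured in [4, 10]; see [9] for the gradient norm. For general $g$ and $\mu=0$, Teboulle and Vaisbourd [13] found the exact rate for a constant step size at most $1/L$. Variable step sizes up to $3/(2L)$ were settled for $\mu=0$ by Grimmer and Shen [5] when $g=0$, and by Condat and Richtárik [3] for general $g$. The condition in [3] allows longer steps early in a run, but never a last step above $3/(2L)$. For $\mu>0$, exact one-step contraction factors are given in [12]. Specially designed schedules with steps above $2/L$ can accelerate the method [2], and are outside our setting.

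We study the inequality

$$F(x_N)-F(x^*)\le\frac{\|x_0-x^*\|^2}{2\Lambda_N},\qquad
\Lambda_N=\begin{cases}2\sum_{k<N}\lambda_k,&\mu=0,\\[2pt] \frac1\mu\left(\prod_{k<N}(1-\mu\lambda_k)^{-2}-1\right),&\mu>0.\end{cases}\tag{1.2}$$

Our main result, Theorem 5, proves (1.2) for all step sizes in $(0,\lambda_{\max}]$, for any $\lambda_{\max}<2/(L+\mu)$, as soon as the run has a certain explicit length. For every sequence of step sizes there is a problem on which (1.2) is an equality. The required length is optimal to within one iteration, and the limit $2/(L+\mu)$ cannot be reached. For $g=0$ no iteration is lost, and we obtain an extension of Kim's theorem to variable step sizes.

The proof builds on the use of a Moreau envelope of $F$ as a potential function. This idea was observed in [5] and developed in [3], and it is related to the moving comparison points of [14]. A single envelope need not decrease during long steps near the end of a run. The new ingredient here is a potential that mixes $F$ with an envelope and smooths $f$ and $g$ at two different scales.

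Section 2 collects basic facts and the closest earlier results. Section 3 contains the convergence analysis and the matching examples. Section 4 deals with step size selection, and Section 5 concludes.

## 2. PRELIMINARIES: THE PROXIMAL GRADIENT STEP AND KNOWN RATES

**Definition 2.1.** *For $h>0$ let $\operatorname{prox}_{hg}(z)$ be the minimizer of $g+\frac1{2h}\|\cdot-z\|^2$. The proximal gradient step of size $h$ from $x$ is*
$$x_+=\operatorname{prox}_{hg}(x-h\nabla f(x)).$$

Equivalently, $(x-x_+)/h-\nabla f(x)\in\partial g(x_+)$. The following assumption is in force throughout.

**Assumption 2.1.**

(i) $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and $f-\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu<L$.

(ii) $g:\mathbb R^d\to(-\infty,+\infty]$ is proper, closed and convex.

(iii) $F$ has a minimizer $x^*$.

We write $F_k=F(x_k)$, $F^*=F(x^*)$ and $D=\|x_0-x^*\|$. We need two elementary facts.

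**Proposition 2.1.** *Let $\varphi$ be convex and $1$-smooth with $\varphi(0)=0=\min\varphi$. For $z\in\mathbb R^d$ put $\bar z=z-\nabla\varphi(z)$ and $\kappa=\varphi(z)-\frac12\|z-\bar z\|^2$. Then $\kappa\ge0$, and for all $x\in\mathbb R^d$ and $\theta\in[0,1]$:*
$$\varphi(x)\le\theta\kappa+\tfrac12\|x-\theta\bar z\|^2.$$

*Proof.* Smoothness at $z$ and at $0$ gives $\varphi(\bar z+u)\le\kappa+\frac12\|u\|^2$ and $\varphi(u)\le\frac12\|u\|^2$ for every $u$. Taking $u=0$ shows $\kappa\ge0$. For $u=x-\theta\bar z$ we have $x=\theta(\bar z+u)+(1-\theta)u$, and convexity applies. □

**Proposition 2.2.** *If $0<h\le2/L$, then $F(x_+)\le F(x)$ and $\|x_+-x^*\|\le\|x-x^*\|$. If also $h\ge1/L$, then $F(x_+)-F^*\le\frac L2\|x-x^*\|^2$.*

*Proof.* The first claim is the usual descent property [1, Lemma 10.4]. Let
$$\tilde g=g-g(x^*)+\nabla f(x^*)^\top(\cdot-x^*)\ge0,\qquad z=x-h(\nabla f(x)-\nabla f(x^*)).$$
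Then $x_+=\operatorname{prox}_{h\tilde g}(z)$, and $\|z-x^*\|\le\|x-x^*\|$ because $I-h\nabla f$ is nonexpansive. Hence
$$0\le2h\tilde g(x_+)\le2(z-x_+)^\top(x_+-x^*)\le\|x-x^*\|^2-\|x_+-x^*\|^2.$$
Together with $F(x_+)-F^*\le\frac L2\|x_+-x^*\|^2+\tilde g(x_+)$, this gives the other two claims. □

For comparison we state the two closest results on variable step sizes. Neither is used in our proofs.

**Theorem 1.** [7, Theorem 5] *If $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}<2/L$ for all $k$, then*
$$F_N-F^*\le\frac{D^2+\max\{0,L\lambda_{\max}-1\}\sum_{k\ge0}\|x_{k+1}-x_k\|^2}{2N\lambda_{\min}}.$$

**Theorem 2.** [3, Theorem 1.2, without noise] *If $L\lambda_k+\lambda_k\big/\big(2\sum_{i=k}^{N-1}\lambda_i\big)\le2$ for all $k<N$, then (1.2) holds with $\mu=0$, and it is attained.*

## 3. PROXIMAL GRADIENT METHOD WITH VARIABLE STEP SIZE

We analyze Algorithm 1. It imposes no positive lower bound on the step sizes. Since every argument concerns one fixed run, the step sizes may depend on the iterates in any way.

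> **Algorithm 1** Proximal gradient method with step sizes bounded above
>
> 1: **input:** $x_0\in\mathbb R^d$, $\ 0<\lambda_{\max}<2/(L+\mu)$, $\ N\ge1$
>
> 2: **for** $k=0,\dots,N-1$ **do**
>
> 3: $\quad$ **select** $\lambda_k\in(0,\lambda_{\max}]$
>
> 4: $\quad x_{k+1}=\operatorname{prox}_{\lambda_kg}(x_k-\lambda_k\nabla f(x_k))$

Every $\lambda_{\max}<2/L$ is covered, because $\mu$ may always be replaced by a smaller value.

Write $b=\lambda_{\max}$, $\alpha=1-\mu b$ and $\rho=Lb-1$. For $\mu>0$ define
$$w(\lambda)=\frac{\log(1-\mu\lambda)}{\log\alpha},\qquad E(\nu)=\frac{\alpha^{-2\nu}-1}{\mu},$$
and for $\mu=0$ let $w(\lambda)=\lambda/b$ and $E(\nu)=2b\nu$. The *effective length* of the run is
$$n=\sum_{k<N}w(\lambda_k).$$
Thus a step of size $b$ counts as one iteration, and $\Lambda_N=E(n)$.

We call $b$ *short* if $(2-\mu b)(2-Lb)\ge1$, and *long* otherwise. For $\mu=0$, short means $b\le3/(2L)$.

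If $b$ is long, then $0<\rho<\alpha\le1$. The function $\rho^{-2\nu}-1-LE(\nu)$ vanishes at $0$, has at most one critical point, and tends to $+\infty$. Its value at $\nu=1$ is
$$\frac{Lb(\alpha+\rho)}{\alpha^2\rho^2}\big((1+\alpha)(1-\rho)-1\big)<0.$$
So it has a unique positive zero $n_*$, we have $n_*>1$, and
$$\rho^{2\nu}(1+LE(\nu))>1\iff0<\nu<n_*.\tag{3.1}$$

Dividing $F$ by $L-\mu$ and multiplying the step sizes by $L-\mu$ does not change the iterates. **From here through Theorem 4, and in the proofs of Theorems 5 and 7, we assume $L-\mu=1$.** In this normalization
$$\alpha+\rho=b,\qquad L\alpha+\mu\rho=1.\tag{3.2}$$

Call $(a,\sigma,\tau)$ *admissible* if $0\le a\le\sigma\le\tau$ and $\mu a<1$. Its *potential* is $V(x)=\inf_p\Phi(x,p)$, where
$$\Phi(x,p)=\Big(1-\frac a\sigma\Big)f(x)+\frac a\sigma f(x-\sigma p)+\Big(1-\frac a\tau\Big)g(x)+\frac a\tau g(x-\tau p)+\frac{a(1-\mu\sigma)}2\|p\|^2.$$
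We use the convention $0\cdot\infty=0$. If $a=0$, both quotients are read as $0$, so that $V=F$. If $\mu=0$ and $a=\sigma=\tau$, then $V$ is the Moreau envelope of $F$.

Since $f-\frac\mu2\|\cdot\|^2$ is convex, $\Phi$ is nondecreasing in $\sigma$. Raising $\sigma$ to $\tau$ and taking $p=(x-x^*)/\tau$ gives, for $a>0$,
$$V(x)-F^*\le\Big(1-\frac a\tau\Big)(F(x)-F^*)+\frac a{2\tau}\Big(\frac1\tau-\mu\Big)\|x-x^*\|^2.\tag{3.3}$$

The first result reduces the decrease of the potential to the sign of a quadratic form in two real variables.

**Theorem 3.** *Let $h>0$ and $\eta=1-\mu h>0$. Let $(a,\sigma,\tau)$ and $(a_+,\sigma_+,\tau_+)$ be admissible, with potentials $V$ and $V_+$, and suppose that*
$$a=\eta^2a_++h(1+\eta),\qquad\sigma\ge h+\eta\sigma_+,\qquad\tau\ge h+\eta\tau_+.\tag{3.4}$$
*With $P=(1-h/\tau)X$, suppose that*
$$Q(X,Z)=aP^2+a\sigma(P+Z)^2-\eta^2a_+X^2-h^2Z^2-2h\eta a_+Z(X+Z)-\eta^2a_+\sigma_+(X+Z)^2$$
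*is nonnegative on $\mathbb R^2$. Then $V_+(x_+)\le V(x)$ for every $x\in\mathbb R^d$.*

*Proof.* Put $\omega=1-\mu a$. The equality in (3.4) gives
$$\omega=\eta^2(1-\mu a_+),\qquad a-h-\eta a_+=h\omega/\eta>0.\tag{3.5}$$
Let $v=(x-x_+)/h$ and $\gamma=v-\nabla f(x)\in\partial g(x_+)$, and define
$$\varphi(z)=f(x-z)-f(x)+\nabla f(x)^\top z-\tfrac\mu2\|z\|^2,\qquad\psi(z)=g(x_+-z)-g(x_+)+\gamma^\top z.$$
Both functions are convex, nonnegative and zero at the origin, and $\varphi$ is $1$-smooth.

Fix $p$ with $\Phi(x,p)<\infty$. Set
$$p'=\frac{\tau p-hv}{\tau-h},\qquad c=f(x)+g(x_+)+h\gamma^\top v-\frac a2\|v\|^2.$$
We express $f$ and $g$ through $\varphi$ and $\psi$, and use $g(x)\ge g(x_+)+h\gamma^\top v$ and the equality in (3.4). This gives
$$\Phi(x,p)\ge c+\frac a2\|p-v\|^2+\frac a\sigma\varphi(\sigma p)+\frac a\tau\psi((\tau-h)p'),\tag{3.6}$$
$$\Phi_+(x_+,\eta p')=c+\frac{\eta^2a_+}2\|p'-v\|^2+\Big(1-\frac{a_+}{\sigma_+}\Big)\varphi(hv)+\frac{a_+}{\sigma_+}\varphi(hv+\eta\sigma_+p')+\frac{a_+}{\tau_+}\psi(\eta\tau_+p').\tag{3.7}$$

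Since $\eta\tau_+\le\tau-h$, convexity of $\psi$ gives
$$\frac{a_+}{\tau_+}\psi(\eta\tau_+p')\le\frac{\eta a_+}{\tau-h}\psi((\tau-h)p').$$
By (3.5), $\frac{\eta a_+}{\tau-h}\le\frac{a-h}{\tau-h}\le\frac a\tau$. So the $\psi$-term in (3.7) is at most the one in (3.6).

Next apply Proposition 2.1 at $z=\sigma p$, and write $\bar z=\sigma u$. Consider the vectors $X=p'-v$, $Z=v-u$ and $P=p-v=(1-h/\tau)X$. Then
$$\frac a\sigma\varphi(\sigma p)=\frac a\sigma\kappa+\frac{a\sigma}2\|P+Z\|^2.$$
For $\xi\in\{0,\eta\sigma_+\}$, the choice $\theta=(h+\xi)/\sigma\le1$ yields
$$\varphi(hv+\xi p')\le\frac{h+\xi}\sigma\kappa+\frac12\|hZ+\xi(X+Z)\|^2.$$
When these two bounds are inserted in (3.7), the coefficient of $\kappa$ is $(h+\eta a_+)/\sigma\le a/\sigma$. Collecting the remaining terms coordinate by coordinate, we get
$$\Phi(x,p)-\Phi_+(x_+,\eta p')\ge\frac12\sum_{i=1}^dQ(X_i,Z_i)\ge0.$$
Taking the infimum over $p$ finishes the proof. □

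We shall use two other expressions for $Q$.

**Lemma 1.** *Let $a=\eta^2a_++h(1+\eta)$ and $\omega=1-\mu a>0$. Put $A=1+\sigma$ and $B=1+\sigma_+$.*

*(i) With $q=1-La/A$ and $q_+=1-La_+/B$,*
$$Q=aA\Big(P+\frac\sigma AZ\Big)^2-a_+B\Big(\eta X+\frac{h+\eta\sigma_+}BZ\Big)^2+\frac{q-(Lh-1)^2q_+}LZ^2.$$

*(ii) With $Y=(X+Z)/\eta$ and $e=\frac\eta h(\sigma-h-\eta\sigma_+)$, we have $Q=h(m_{11}X^2+2m_{12}XY+m_{22}Y^2)$, where*
$$m_{11}=2\Big(1-\frac a\tau\Big)-h\Big(L-\frac{aA}{\tau^2}\Big),\qquad m_{12}=\eta a\Big(1-\frac\sigma\tau\Big)-h\omega,$$
$$m_{22}=\eta\omega(\sigma+h)+\eta^2(\sigma-a)+\eta^2a_+e.$$

*(iii) If $\sigma=\tau=a$, $\sigma_+=a_+$ and $a(2-Lh)\ge h$, then $Q\ge0$.*

*Proof.* (i) Complete the squares in $P$ and in $X$. Since $h+\eta\sigma_+=\eta B+Lh-1$, the coefficient left on $Z^2$ is
$$a-\frac aA-h^2-\eta^2a_++(Lh-1)^2\frac{a_+}B.$$
Now use $a-\eta^2a_+-h^2=h(2-Lh)=(1-(Lh-1)^2)/L$.

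(ii) Substitute $Z=\eta Y-X$ and $P+Z=\eta Y-hX/\tau$. The coefficients of $X^2$, $2\eta XY$ and $\eta^2Y^2$ are, in this order,
$$a-\frac{2ah}\tau+\frac{aAh^2}{\tau^2}-\eta^2a_+-h^2,\qquad h\Big(h+\eta a_+-\frac{a\sigma}\tau\Big),\qquad a\sigma-h^2-2h\eta a_+-\eta^2a_+\sigma_+.$$
The stated formulas follow from (3.5) and $\eta\sigma_+=\sigma-h-he/\eta$.

(iii) Here $e=\omega$, so $m_{11}=h\omega/a>0$, $m_{12}=-h\omega$ and $m_{22}=\omega(a(1+\eta)-h)$. The determinant is $\frac{h\omega^2}a(a(2-Lh)-h)\ge0$. □

For $\mu=0$, Theorem 3 and Lemma 1(iii) recover the one-step inequality of [3, Lemma 3.2].

We now choose the parameters as functions of the effective length $\nu\ge0$ of the remaining part of the run. Let
$$y=\alpha^\nu,\qquad r=\frac{1-y}\mu\quad(r=b\nu\text{ if }\mu=0),\qquad a=r(1+y).$$
Then $y=1-\mu r$, $\omega=1-\mu a=y^2$ and $a=y^2E(\nu)$.

A step of size $h$ changes $\nu$ to $\nu_+=\nu-w(h)$, which is nonnegative exactly when $h\le r$. From now on the subscript $+$ denotes evaluation at $\nu_+$. We have $y=\eta y_+$ and $r=h+\eta r_+$, and the equality in (3.4) holds.

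For a function $\chi$ of $\nu$, write $\hat\chi=(\chi-r)/y$. We regard both as functions of $r$, and their primes denote derivatives in $r$. For example, $\hat a=r$. From $\chi=r+y\hat\chi$ and $r-r_+=hy/\eta$ we obtain
$$\frac\eta h(\chi-h-\eta\chi_+)=y^2\,\frac{\hat\chi(r)-\hat\chi(r_+)}{r-r_+},\qquad y\chi'=1-\mu\chi+y^2\hat\chi'.\tag{3.8}$$
In particular, the inequalities in (3.4) hold whenever $\hat\sigma$ and $\hat\tau$ are nondecreasing.

In Lemmas 2 and 3 and in Theorem 4, $b$ is long. Define
$$s=\frac{La}{1-\rho^{2\nu}}-1,$$
extended to $\nu=0$ by continuity. Then
$$1-\frac{La}{1+s}=\rho^{2\nu},\qquad1-\frac{La}{1+a}=\frac1{1+LE(\nu)}.\tag{3.9}$$
By (3.1), $s\ge a$ if and only if $\nu\le n_*$.

**Lemma 2.** *The function $\hat s$ is convex in $r$, and $0\le y^2\hat s'\le1-\mu s$. Moreover, $s$ is nondecreasing, and $s\ge b/(1-\rho)$ for $\nu\ge1$.*

*Proof.* If $\mu=0$, then $\hat s=r\coth(cr)-1$ with $c=-b^{-1}\log\rho$. The function $u\coth u$ has second derivative $2(u\coth u-1)/\sinh^2u\ge0$, and its slope increases from $0$ to $1$ on $[0,\infty)$. This gives the first two claims.

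If $\mu>0$, put $\ell=2\log\rho/\log\alpha>2$. Then
$$1-\mu\hat s=\frac{1-\mu s}y=LG(y),\qquad G(y)=\frac{y-y^{\ell-1}}{1-y^\ell}.$$
Thus $\hat s'=LG_y$ and $\hat s''=-\mu LG_{yy}$. The function $G$ is analytic on $(0,\infty)$, and
$$G(\exp u)=\frac{\sinh((\ell/2-1)u)}{\sinh(\ell u/2)}=\frac{\ell-2}\ell\Big(1-\frac{\ell-1}6u^2+\mathcal O(u^4)\Big).$$
Hence $G_y(1)=0$ and $G_{yy}(1)<0$. Differentiating twice gives
$$y^{3-\ell}(1-y^\ell)^3G_{yy}=-(\ell-1)(\ell-2)+\ell(\ell+1)y^2-(\ell-1)(\ell+4)y^\ell+\ell(\ell-1)y^{\ell+2}-2y^{2\ell}.$$
By Descartes' rule for real exponents, the right side has at most four positive zeros, counted with multiplicity. Three of them are at $y=1$, so $G_{yy}$ has at most one positive zero. Since $G_{yy}>0$ for large $y$, that zero lies in $(1,\infty)$.

Therefore $G$ is concave on $[0,1]$. As $G(0)=0$ and $G_y(1)=0$, we get $0\le yG_y\le G$ there, and the first two claims follow.

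In both cases (3.8) gives $s'\ge0$. At $\nu=1$ we have $a=b(1+\alpha)$, and so $s=b/(1-\rho)$. □

The function $s$ will be the scale for $f$. The scale for $g$ is chosen to make the two squares in Lemma 1(i) proportional when $h=b$.

**Lemma 3.** *For $\nu\ge1$ take $\nu_+=\nu-1$, put $A=1+s$ and $B=1+s_+$, and define*
$$t=\frac{bA(\alpha B+\rho)}{\rho A+\alpha B}.$$
*Then:*

*(i) $\displaystyle1-\frac bt=\frac{\alpha Bs}{A(\alpha B+\rho)}$ and $\displaystyle1-\frac at=\frac{\alpha\rho(s_+-a_+)}{\alpha B+\rho}$. In particular, $t\ge a$ if and only if $\nu\le n_*+1$.*

*(ii) $\alpha B+\rho=b+\alpha s_+\le s\le t\le A/L$.*

*(iii) $\hat t$ is nondecreasing.*

*Proof.* (i) The first identity is immediate. For the second, write
$$\frac at=\frac{\rho a+\alpha B\,(a/A)}{b(\alpha B+\rho)}.$$
Substitute $a=\alpha^2a_++b(1+\alpha)$ in the first term of the numerator. In the second, substitute $a/A=b(1-\rho)+\rho^2a_+/B$, which follows from (3.9). By (3.2), the numerator becomes $b\big(\alpha B+\rho-\alpha\rho(s_+-a_+)\big)$.

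(ii) Let $\delta=(s-b-\alpha s_+)/b$. By (3.8) and Lemma 2,
$$0\le\alpha\delta\le y^2\hat s'\le1-\mu s.$$
We have $\alpha B+\rho=s-b\delta$ and $\rho A+\alpha B=b(Ls-\delta)$, so
$$t=A\,\frac{s-b\delta}{Ls-\delta}.$$
Since $Lb>1$, this is at most $A/L$. The inequality $t\ge s$ is equivalent to $\delta(bA-s)\le s(1-\mu s)$. It holds because $s(1-\rho)\ge b$ gives $bA-s\le\alpha s$.

(iii) The operator $y\,d/dr$ is a positive constant multiple of $d/d\nu$, so it commutes with the shift $\nu\mapsto\nu-1$. Hence (3.8) and Lemma 2 give $yA'\ge L-\mu A$ and $yB'\ge L-\mu B$.

Put $C=\alpha B$ and $W=\rho A+C$. The partial derivatives
$$t_A=\frac{bC(C+\rho)}{W^2},\qquad t_B=\frac{b\alpha\rho A(A-1)}{W^2}$$
are nonnegative. Using (3.2), $bL=1+\rho$ and $b\mu=1-\alpha$, we obtain
$$\begin{aligned}W^2(yt'+\mu t)&\ge W^2\big(t_A(L-\mu A)+t_B(L-\mu B)+\mu t\big)\\&=(1+\rho)C^2+(1-\alpha)\rho AC+b\rho A^2+\rho(1+\rho)(C-\alpha A)\\&=W^2+\alpha\rho(A-B)(A-C-1-\rho).\end{aligned}$$
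Here $A\ge B$ and $A-C-1-\rho=b\delta\ge0$. Thus $yt'\ge1-\mu t$, and (3.8) gives $\hat t'\ge0$. □

We now set
$$\sigma=\max\{s,a\},\qquad\tau=\begin{cases}s,&0\le\nu\le1,\\ \max\{t,a\},&\nu>1.\end{cases}\tag{3.10}$$
By Lemmas 2 and 3, the triple $(a,\sigma,\tau)$ is admissible, $\hat\sigma=\max\{\hat s,r\}$ is convex and nondecreasing, and $\hat\tau$ is nondecreasing. Also $\mu\sigma\le1$, and hence $\tau\le(1+\sigma)/L$. It follows that
$$0\le\tau-\sigma\le\frac{1-\mu\sigma}L\le\frac\omega L.\tag{3.11}$$
Let $V_\nu$ be the potential of this triple.

**Theorem 4.** *If $0<h\le b$ and $w(h)\le\nu$, then $V_{\nu-w(h)}(x_+)\le V_\nu(x)$ for every $x\in\mathbb R^d$.*

*Proof.* Conditions (3.4) hold by (3.8). By Theorem 3 it remains to show that $Q\ge0$ for $0<h\le H$, where $H=\min\{r,b\}$. We first take $h=H$ and distinguish three cases.

*Case 1: $\nu\le1$.* Here $h=r$, $a_+=0$ and $\sigma=s$. If $Lr\ge1$, then $(Lr-1)^2\le\rho^2\le\rho^{2\nu}=q$, and Lemma 1(i) gives $Q\ge0$. If $Lr<1$, then $a-r^2=r(2-Lr)\ge r$ and $\sigma\ge a\ge r$. Thus $\sigma(a-r^2)\ge r^2$, and
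$$Q=aP^2+a\sigma(P+Z)^2-r^2Z^2\ge\Big(\frac{a\sigma}{1+\sigma}-r^2\Big)Z^2\ge0.$$

*Case 2: $1<\nu\le n_*+1$.* Here $h=b$, $\eta=\alpha$, $\sigma_+=s_+$ and $\tau=t$. By its definition $Q$ is nondecreasing in $\sigma$, so we may replace $\sigma$ by $s$. The last term in Lemma 1(i) then vanishes by (3.9). With $\theta=1-b/t$, Lemma 3(i) turns the rest into
$$\Big(aA-\frac{\alpha^2a_+B}{\theta^2}\Big)\Big(P+\frac sAZ\Big)^2.$$
From $t\ge a$ and (3.5) we get $a\theta\ge a-b\ge\alpha a_+$. From Lemma 3(i) and (ii) we get $A\theta\ge\alpha B$. Hence $Q\ge0$.

*Case 3: $\nu>n_*+1$.* Here $h=b$, $\sigma=\tau=a$ and $\sigma_+=a_+$. Since $a\ge s\ge b/(2-Lb)$, Lemma 1(iii) applies.

Now fix $\nu$ and let $h$ vary in $(0,H]$. In Lemma 1(ii), $m_{11}$ and $m_{12}$ are affine in $h$. The quantities $\eta$, $\eta^2a_+=a-h(2-\mu h)$ and $e$ are nonnegative and nonincreasing in $h$. For $e$ this follows from (3.8), because $\hat\sigma$ is convex and nondecreasing. Therefore
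$$m_{22}(h)\ge\tilde m(h):=(1-\mu H)\,\omega(\sigma+h)+K,$$
where $K\ge0$ is the value of $\eta^2(\sigma-a)+\eta^2a_+e$ at $h=H$. Equality holds at $h=H$.

The matrix
$$M(h)=\begin{pmatrix}m_{11}(h)&m_{12}(h)\\m_{12}(h)&\tilde m(h)\end{pmatrix}$$
is affine in $h$, and $M(H)\succeq0$ by the three cases. At $h=0$ we have $m_{11}(0)=2(\tau-a)/\tau\ge0$ and $\tilde m(0)\ge\alpha\omega a$. By (3.11) and $2L\alpha\ge L\alpha+\mu\rho=1$,
$$m_{12}(0)^2=\frac{a^2(\tau-\sigma)^2}{\tau^2}\le\frac{a(\tau-a)}\tau\cdot\frac\omega L\le m_{11}(0)\,\tilde m(0).$$
So $M(0)\succeq0$. Consequently $M(h)\succeq0$ on $[0,H]$, and $Q\ge0$. □

We can now prove the main result.

**Theorem 5.** *Let Assumption 2.1 hold, and let $\{x_k\}$ be generated by Algorithm 1 with effective length $n$.*

*(i) If $\lambda_{\max}$ is short, or if it is long and $n\ge n_*+1$, then*
$$F_N-F^*\le\frac{\|x_0-x^*\|^2}{2\Lambda_N}.$$

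*(ii) If $\lambda_{\max}$ is long, then for every $n$*
$$F_N-F^*\le\max\Big\{\frac1{2\Lambda_N},\ \frac L2(L\lambda_{\max}-1)^{2n-5}\Big\}\|x_0-x^*\|^2.$$

*Proof.* If $b$ is long, let $V_\nu$ be as in Theorem 4. If $b$ is short, let $V_\nu$ be the potential of $(a,a,a)$. The conclusion of Theorem 4 then holds as well, by Theorem 3 and Lemma 1(iii), since
$$a(2-Lh)\ge h(2-\mu h)(2-Lh)\ge h.$$
Put $\nu_k=\sum_{i=k}^{N-1}w(\lambda_i)$, so that $\nu_0=n$ and $\nu_N=0$. As $V_0=F$, we obtain
$$F_N\le V_{\nu_k}(x_k)\qquad(0\le k\le N).\tag{3.12}$$

(i) In both cases $\tau=a$ at $\nu=n$; for long $b$ this is Lemma 3(i). Since $1/a-\mu=1/E(n)=1/\Lambda_N$, the claim follows from (3.12) with $k=0$ and (3.3).

(ii) By (i) we may assume $n<n_*+1$. If no step size exceeds $1/L$, then (i) applies with the short bound $1/L$. Otherwise let $m\le N$ be the first index with $\sum_{k<m}\lambda_k\ge1/(2L)$. Then
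$$F_m-F^*\le\frac L2D^2,\qquad\|x_m-x^*\|\le D.\tag{3.13}$$
Indeed, Proposition 2.2 gives the second inequality, and also the first when $\lambda_{m-1}\ge1/L$. When $\lambda_{m-1}<1/L$, the first follows from (i) with $\mu=0$, applied to the first $m$ steps.

Convexity of $w$ gives $w(\lambda)\le\lambda/b$ on $[0,b]$. Since $b>1/L$, it follows that $\nu_m\ge n-\frac32$. If $\nu_m\le1$, then $2n-5\le0$, and the claim follows from $F_N\le F_m$ and (3.13).

If $\nu_m>1$, then $\tau=t$ at $\nu=\nu_m$. Lemma 3 gives
$$L\Big(1-\frac at\Big)\le\frac{L(s_+-a_+)}B,\qquad\frac1t-\mu\le\frac1{b+\alpha s_+}-\mu=\frac{\alpha(1-\mu s_+)}{\alpha B+\rho}\le\frac{1-\mu s_+}B.$$
The two upper bounds are nonnegative, and their sum is $1-La_+/B=\rho^{2\nu_m-2}$. So (3.3), (3.12) and (3.13) yield
$$F_N-F^*\le\tfrac12\rho^{2\nu_m-2}D^2\le\tfrac L2\rho^{2n-5}D^2.\qquad\square$$

The next result shows that little can be improved. Its example couples the two classical extremal functions, of curvatures $\mu$ and $L$ [4, 10, 11], through the nonsmooth term.

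**Theorem 6.** *Let $d\ge2$.*

*(i) For every sequence of step sizes allowed in Algorithm 1, there is a problem with $x_0\ne x^*$ on which (1.2) is an equality.*

*(ii) If $\lambda_{\max}$ is long and $\lambda_k\equiv\lambda_{\max}$, so that $n=N$, then for each $1\le N<n_*$ there is a problem on which (1.2) fails.*

*(iii) If $\lambda_k\equiv2/(L+\mu)$, then for each $N\ge1$ there is a problem on which (1.2) fails.*

*Proof.* It suffices to work in $\mathbb R^2$. Write $\Lambda=\Lambda_N$ and take
$$f(u,v)=\frac\mu2u^2+\frac L2v^2,\qquad g(u,v)=\max\{0,u+\varepsilon v\},\qquad x_0=(\Lambda,\varepsilon\Lambda).$$
Then $x^*=0$ is a minimizer and $F^*=0$. Starting from $(u_0,v_0)=x_0$, consider
$$u_{k+1}=u_k-\lambda_k(\mu u_k+1),\qquad v_{k+1}=v_k-\lambda_k(Lv_k+\varepsilon).$$
If $\mu=0$, then $u_k$ decreases to $u_N=\Lambda/2$. If $\mu>0$, then $\mu u_k+1$ decreases to $\mu u_N+1=\sqrt{1+\mu\Lambda}$. In both cases $u_k\ge u_N>0$ and $\frac\mu2u_N^2+u_N=\Lambda/2$.

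Since $v_k=\mathcal O(\varepsilon)$, for small $\varepsilon\ge0$ we have $u_k+\varepsilon v_k>0$ for all $k\le N$. Thus $(1,\varepsilon)\in\partial g(u_k,v_k)$, and the points $(u_k,v_k)$ are the iterates of the method. From $Lv_N+\varepsilon=\varepsilon(1+L\Lambda)\prod_{k<N}(1-L\lambda_k)$ we get
$$F_N-\frac{\|x_0\|^2}{2\Lambda}=\frac{\varepsilon^2(1+L\Lambda)}{2L}\Big((1+L\Lambda)\prod_{k<N}(1-L\lambda_k)^2-1\Big).$$
Taking $\varepsilon=0$ proves (i). In (ii) the last factor is positive by (3.1). In (iii) it equals $(1+L\Lambda)/(1+\mu\Lambda)-1>0$. □

For gradient descent the additional iteration in Theorem 5(i) is not needed.

**Theorem 7.** *Let $g=0$ and let $\{x_k\}$ be generated by Algorithm 1. If $\lambda_{\max}$ is long, then*
$$F_N-F^*\le\frac L2\max\Big\{\frac1{1+L\Lambda_N},\ (L\lambda_{\max}-1)^{2n}\Big\}\|x_0-x^*\|^2.$$
*If $\lambda_{\max}$ is short, the bound holds with the first term alone. If $\lambda_{\max}$ is short or $n\ge n_*$, the bound is attained for every sequence of step sizes.*

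*Proof.* Insert $f\le F^*+\frac L2\|\cdot-x^*\|^2$ in the definition of $\Phi$. This gives
$$\Phi(x_0,p)-F^*\le\frac L2D^2-aL(x_0-x^*)^\top p+\frac{a(1+\sigma)}2\|p\|^2.$$
The minimum of the right side over $p$ is $\frac L2\big(1-\frac{La}{1+\sigma}\big)D^2$. The bounds now follow from (3.12), (3.9) and the choice of $\sigma$.

For attainment we use the Huber-type function of [4, 10]. Let $f(x)=\frac L2x^2$ for $|x|\le1$, let $f(x)=\frac\mu2x^2+|x|-\frac12$ otherwise, and take $x_0=1+L\Lambda_N$. If $\mu=0$, the iterates decrease to $x_N=1+\Lambda_N/2$. If $\mu>0$, they decrease to the point with $\mu x_N+1=L\sqrt{1+\mu\Lambda_N}$. In both cases they stay in $[1,\infty)$, and $f(x_N)=\frac L2x_0=\frac L2x_0^2/(1+L\Lambda_N)$. □

By Theorems 5(i) and 6(i), once $n\ge n_*+1$ the worst-case error is known exactly for each sequence of step sizes. It depends on the sequence only through $\Lambda_N$, and in particular not on the order of the steps. By Theorem 6(ii), this can fail at every integer length below $n_*$.

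For $f=\frac L2\|\cdot\|^2$, $g=0$ and $\lambda_k\equiv\lambda_{\max}$, the error is $\frac L2\rho^{2n}D^2$. So the second term in Theorem 5(ii) is also necessary, up to a delay of $5/2$ iterations. For this constant step size, Theorem 7 is the bound of Kim [6].

When $\mu=0$, the threshold $n_*$ is the positive root of
$$(1+2L\lambda_{\max}\nu)(L\lambda_{\max}-1)^{2\nu}=1.$$
For $L\lambda_{\max}=1.6$, $1.8$ and $1.9$ it is approximately $1.93$, $7.45$ and $20.8$.

## 4. STEP SIZE SELECTION

We return to the setting of [7], where the step sizes are selected from a closed interval. The preceding analysis determines the worst case over all selection rules.

**Theorem 8.** *Let Assumption 2.1 hold and let $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}<2/(L+\mu)$ for all $k$. If $\lambda_{\max}$ is long, assume also that $Nw(\lambda_{\min})\ge n_*+1$. Then (1.2) holds, and*
$$F_N-F^*\le\frac{D^2}{4N\lambda_{\min}}\quad\text{if }\mu=0,\qquad F_N-F^*\le\frac{\mu D^2}{2\big((1-\mu\lambda_{\min})^{-2N}-1\big)}\quad\text{if }\mu>0.$$
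*No smaller bounds are valid for all problems and all selections from $[\lambda_{\min},\lambda_{\max}]$.*

*Proof.* Both $n$ and $\Lambda_N$ increase with each step size, so Theorem 5(i) gives the bounds. They are attained for $\lambda_k\equiv\lambda_{\min}$ by Theorem 6(i). □

For these $N$, the series in Theorem 1 can therefore be dropped and the remaining term halved.

As an example, consider the adaptive rule proposed in [8] and analyzed in [7]. It uses constants $0<c_1<c_0<1$ and a positive summable sequence $\{\epsilon_k\}$. With $\Delta x=x_{k+1}-x_k$ and $\Delta\nabla f=\nabla f(x_{k+1})-\nabla f(x_k)$, it sets
$$\lambda_{k+1}=\begin{cases}c_1\|\Delta x\|/\|\Delta\nabla f\|,&\text{if }\lambda_k\|\Delta\nabla f\|>c_0\|\Delta x\|,\\ \lambda_k+\min\{\lambda_k,1\}\,\epsilon_k,&\text{otherwise.}\end{cases}$$
By [7, Lemma 2], these step sizes lie between $\lambda_{\min}=\min\{\lambda_0,c_1/L\}$ and $\lambda_{\max}=\lambda_0+\sum_k\epsilon_k$. If $\lambda_{\max}<2/(L+\mu)$, Theorem 8 applies, and (1.2) holds with the step sizes that the rule actually produced.

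The bound (1.2) is attained by this rule too. On the problem in Theorem 6 with $\varepsilon=0$, the iterates stay on the first coordinate axis, where $\|\Delta\nabla f\|=\mu\|\Delta x\|$. As long as the iterates move, the rule therefore produces one fixed sequence of step sizes, whatever the starting point on that axis. Taking $x_0=(\Lambda_N,0)$ for this sequence gives equality.

## 5. CONCLUSIONS

We determined the exact worst-case objective error of the proximal gradient method for arbitrary step sizes bounded by $\lambda_{\max}<2/(L+\mu)$, for every run of effective length at least $n_*+1$. When $\lambda_{\max}$ is short, no condition on the length is needed. For convex problems this extends the exact rate from step sizes up to $3/(2L)$ to any fixed bound below $2/L$. The same potential function gives the exact linear rate for strongly convex problems.

Two questions are not settled here when $g\ne0$ and $\lambda_{\max}$ is long. The first is whether (1.2) also holds in the window $n_*\le n<n_*+1$. The second is the exact worst case of an individual sequence with $n<n_*$, for which Theorem 5(ii) gives only an upper bound.

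## REFERENCES

[1] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[2] J. Bok, J. M. Altschuler, *Accelerating proximal gradient descent via silver stepsizes*, Conference on Learning Theory, 2025.

[3] L. Condat, P. Richtárik, *Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent*, arXiv:2611.32428, 2026.

[4] Y. Drori, M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Mathematical Programming, vol. 145, pp. 451–482, 2014.

[5] B. Grimmer, Q. Shen, *Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization*, arXiv:2610.42048, 2026.

[6] J. Kim, *A proof of the exact convergence rate of gradient descent*, arXiv:2412.04427, 2024.

[7] F. Nikolovski, I. Stojkovska, *On the convergence of the proximal gradient method with variable step sizes*, Matematički Bilten, vol. 49, no. 1, pp. 1–15, 2025.

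[8] F. Nikolovski, I. Stojkovska, K. Hadzi-Velkova Saneva, Z. Hadzi-Velkov, *Gradient descent methods for regularized optimization*, arXiv:2412.20115, 2024.

[9] T. Rotaru, F. Glineur, P. Patrinos, *Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions*, arXiv:2406.17506, 2024.

[10] A. B. Taylor, J. M. Hendrickx, F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Mathematical Programming, vol. 161, pp. 307–345, 2017.

[11] A. B. Taylor, J. M. Hendrickx, F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM Journal on Optimization, vol. 27, no. 3, pp. 1283–1313, 2017.

[12] A. B. Taylor, J. M. Hendrickx, F. Glineur, *Exact worst-case convergence rates of the proximal gradient method for composite convex minimization*, Journal of Optimization Theory and Applications, vol. 178, no. 2, pp. 455–476, 2018.

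[13] M. Teboulle, Y. Vaisbourd, *An elementary approach to tight worst case complexity analysis of gradient based methods*, Mathematical Programming, vol. 201, pp. 63–96, 2023.

[14] M. Zamani, F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, arXiv:2307.11134, 2023.
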